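\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\brak}[1]{\langle\![#1]\!\rangle}
\newcommand{\coal}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\gass}{\triangleright}
\newcommand{\Agt}{\mathsf{Agt}}
\newcommand{\Hid}{\mathsf{Hid}}
\newcommand{\Obs}{\mathsf{Obs}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\X}{\mathsf{X}\,}
\newcommand{\F}{\mathsf{F}\,}
\newcommand{\G}{\mathsf{G}\,}
\newcommand{\U}{\,\mathsf{U}\,}
\newcommand{\A}{\mathsf{A}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\fF}{\mathcal{F}}
\newcommand{\fG}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\cga}{\mathsf{TLCGA}}
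\newcommand{\ATL}{\mathsf{ATL}}
\newcommand{\CTL}{\mathsf{CTL}}
\newcommand{\LTL}{\mathsf{LTL}}

\title{Coalitional goal assignments with LTL goals:\\ a triple exponential lower bound and a dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Enqvist and Goranko obtained the finite model property and a 3ExpTime upper bound on satisfiability for their temporal logic of coalitional goal assignments. We extend both results to arbitrary $\LTL$ goals and show that for this extension they are optimal. With two agents, adding one negated goal assignment with goals of temporal depth two to an $\ATL$ formula already makes satisfiability 3ExpTime-hard, and can force triple exponentially many states.

We also determine where the hardness arises. Fix the agents, the set of agents whose actions are observed, and the families of coalitions that may be assigned goals together. The resulting extension of $\ATL^*$ is 3ExpTime-complete if some permitted family of at least two non-empty coalitions is connected, covers all agents, and has a member containing all unobserved agents. Otherwise it is 2ExpTime-complete. In particular, there is a three-agent language that is 3ExpTime-complete with play-based strategies and 2ExpTime-complete with path-based strategies.
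\end{abstract}

\section{Introduction}

The logics $\ATL$ and $\ATL^*$ \cite{AHK} describe what one coalition can enforce against everyone else. For satisfiability, this costs no more than ordinary path quantification: $\ATL$ is ExpTime-complete \cite{GvD,WLWW} and $\ATL^*$ is 2ExpTime-complete \cite{Schewe}, like $\CTL$ and $\CTL^*$ respectively.

The logic $\cga$ of Enqvist and Goranko \cite{EG} treats several coalitions at once. Its formula
\[
\brak{C_1\gass\theta_1,\dots,C_k\gass\theta_k}
\]
asks for a single strategy profile in which every coalition $C_i$ is sure of its goal $\theta_i$ as long as its own members comply. Each goal has one temporal operator, or is a conjunction of such goals in the extension $\cga^+$. For a fixed set of agents, \cite{EG} gives the finite model property and a 3ExpTime decision procedure. It also shows that validity depends on whether strategies see earlier actions (the \emph{play-based} semantics, to which these results refer) or only earlier states (the \emph{path-based} semantics).

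The applications proposed in \cite{EG} include rational verification and cooperative concurrent games, where goals are usually $\LTL$ formulae. We therefore study the logic $\cga^*$ with unrestricted $\LTL$ goals, which is to $\cga$ what $\ATL^*$ is to $\ATL$. One might expect it to be 2ExpTime-complete as well. It turns out to be exactly one exponential harder, and whether a fragment inherits this hardness depends on how its coalitions overlap and on whose actions are observed.

The reason lies in the negated goal assignments. A model refutes $\brak\gamma$ by answering every proposed action profile with a suitable successor. Suppose that there can be a visible deviation which leaves the goals of all coalitions in force. Then each answer can be placed in a private copy of the successor, and different refutations never meet. Suppose instead that every visible deviation proves that some particular coalition has been broken. Then refutations begun at many different states can be forced to continue along one path. We use this to compare addresses of exponential length.

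\paragraph{Main contributions.}
\begin{itemize}
\item A 3ExpTime lower bound for formulae $\alpha\wedge\A\G(p\to\neg\brak\gamma)$, where $\alpha$ is in $\ATL$ and $\gamma$ has $\LTL$ goals of temporal depth at most two. It holds for two agents under both semantics, and comes with a triple exponential lower bound on model size.
\item Matching upper bounds on time and model size for all of $\cga^*$, under both semantics, even when the agents are part of the input.
\item For each fixed set of agents, a 2ExpTime/3ExpTime dichotomy for the extensions of $\ATL^*$ obtained by restricting the families of coalitions. It covers both semantics, and the intermediate ones in which the actions of a given set of agents are public.
\end{itemize}
Depth two is necessary for the lower bound: with goals of depth one we obtain a 2ExpTime upper bound. That bound applies to $\cga$ and $\cga^+$, and we do not claim that it is optimal for them.

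\paragraph{Related work and results.}
The closest lower bound we know is the 3ExpTime-hardness of $\ATL^*$ module checking, due to Bozzelli and Murano \cite{BM}. There the models are prunings of a given structure, which blocks the copying of successors used in Schewe's 2ExpTime procedure \cite{Schewe}. Our models are unrestricted, so the formula itself has to defeat copying. The encoding of addresses by counters is standard \cite{VS,BM}. The idea of gaining an exponential by starting a new comparison at every position of a path is familiar from temporal logic with forgettable past \cite{LMS}.

Our upper bounds adapt Schewe's idea of recording witnessing strategies in the model. They use game forms with votes and modular bets, as in \cite{Pauly,GvD,EG}. Tracking the coalitions that may still be intact is similar to tracking suspects in the games of \cite{BBMU}. None of our proofs depends on a theorem of \cite{EG}.

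With path-based strategies, goal assignments are expressible in Strategy Logic \cite{EG}. Satisfiability is 2ExpTime-complete for its one-goal fragment \cite{MMPV} and PSpace-complete for its flat conjunctive-goal fragment \cite{ABM}, but neither allows several goals under a negated strategy quantifier inside a temporal operator. For the Boolean-goal fragment, satisfiability is as hard as second-order arithmetic \cite{Psh}.

\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} fixes terminology. Section~\ref{sec:logic} defines the logic and states the main theorems. The lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:cert} reduces satisfiability to a problem about Kripke structures, from which Section~\ref{sec:upper} derives the upper bounds. One routine encoding is left to the appendix.

\section{Preliminaries and background}\label{sec:prelim}

\subsection{Concurrent game models, views, strategies}

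Let $\Agt$ be a finite non-empty set of \textbf{agents}. Its subsets are \textbf{coalitions}. A \textbf{concurrent game model} $\M$ has a set of states labelled by atomic propositions, a non-empty set of available actions for each agent at each state, and an outcome state $\out(s,\zeta)$ for each profile $\zeta$ of actions available at $s$. These outcomes are the \textbf{successors} of $s$. A \textbf{play} is a sequence $s_0\zeta_0s_1\zeta_1\dots$ with $s_{j+1}=\out(s_j,\zeta_j)$, and its \textbf{path} is $s_0s_1\dots$. A \textbf{history} is a finite prefix of a play ending in a state.

We treat the two semantics of \cite{EG} together. Fix a set $\Hid\subseteq\Agt$ of \textbf{hidden} agents, and call the agents in $\Obs=\Agt\setminus\Hid$ \textbf{observed}. The \textbf{view} of a history or play is obtained by replacing each $\zeta_j$ with $\zeta_j|_\Obs$. A \textbf{strategy} for an agent assigns an available action to every history, and gives the same action to histories with the same view. Thus $\Hid=\emptyset$ gives the \textbf{play-based} strategies and $\Hid=\Agt$ the \textbf{path-based} ones.

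For a strategy profile $\Sigma$, a play or history is \textbf{consistent with} $\Sigma|_C$ if at each of its steps all members of $C$ act as $\Sigma$ prescribes. The other agents can produce any such play by strategies depending only on the time and the current state. So these are exactly the outcome plays of $\Sigma|_C$ in the sense of \cite{EG}.

\subsection{Known results used in the proofs}

All hardness results refer to polynomial-time reductions. We use the following facts.
\begin{description}
\item[(F1)] 3ExpTime equals alternating double exponential space \cite{CKS}.
\item[(F2)] An $\LTL$ formula of length $\ell$ can be converted in double exponential time into an equivalent deterministic parity word automaton with $2^{2^{O(\ell)}}$ states \cite{VW,Piterman}.
\item[(F3)] Consider alternating parity automata on pointed Kripke structures, with transition conditions built from literals and automaton states by $\wedge,\vee,\Diamond,\Box$. They are closed under Boolean operations at linear cost. Non-emptiness for an automaton of size $\ell$ is decidable in time $2^{\ell^{O(1)}}$, and a non-empty automaton accepts a structure with $2^{\ell^{O(1)}}$ states \cite{EJ,Wilke}.
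\item[(F4)] Satisfiability for $\CTL^*$ is 2ExpTime-complete \cite{VS,EJ}.
\item[(F5)] Turn-based two-player games of perfect information with Borel winning conditions are determined \cite{Martin}.
\end{description}

\section{The logic $\cga^*$ and its fragments}\label{sec:logic}

\subsection{Syntax and semantics}

The state formulae $\varphi$ and path formulae $\theta$ of $\cga^*$ are given by
\[
\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\brak\gamma,
\qquad
\theta::=\varphi\mid\neg\theta\mid\theta\wedge\theta\mid\X\theta\mid\theta\U\theta .
\]
Here a \textbf{goal assignment} $\gamma$ is a non-empty list $C_1\gass\theta_1,\dots,C_k\gass\theta_k$ with distinct coalitions $C_i$. Its \textbf{support} is $\{C_1,\dots,C_k\}$, and $\gamma(C_i)=\theta_i$ is the \textbf{goal} of $C_i$. The other Boolean connectives, $\mathsf F$ and $\mathsf G$ are the usual abbreviations.

Path formulae are evaluated on paths as in $\LTL$. A strategy profile $\Sigma$ \textbf{witnesses} $\gamma$ at $s$ if, for every $C$ in the support, every play from $s$ consistent with $\Sigma|_C$ satisfies $\gamma(C)$. We put $\M,s\Vdash\brak\gamma$ iff there is such a witness.

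We write $\coal C\theta$ for $\brak{C\gass\theta}$. For every choice of $\Hid$, the operators $\A=\coal\emptyset$ and $\E=\coal\Agt$ are the ordinary path quantifiers. The \textbf{depth} of a goal is the nesting depth of its temporal operators, with subformulae $\brak\gamma$ counted as atoms. The goals of $\cga$ and $\cga^+$ have depth one.

\subsection{Critical families and the main theorems}

Let $\mathfrak F$ be a set of families of coalitions. The fragment $\mathcal L(\mathfrak F)$ consists of the formulae in which every support either has one element or is contained in a member of $\mathfrak F$. So $\mathcal L(\emptyset)$ is $\ATL^*$, and $\mathcal L(\{\mathcal P(\Agt)\})$ is $\cga^*$.

The \textbf{intersection graph} of a family has the non-empty members of the family as vertices, two of them being adjacent when they intersect.

\begin{definition}\label{def:critical}
A family $\fF$ of coalitions is \textbf{critical} if:
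\begin{enumerate}
\item its intersection graph is connected and has at least two vertices;
\item $\bigcup\fF=\Agt$;
\item $\Hid\subseteq C$ for some non-empty $C\in\fF$.
\end{enumerate}
\end{definition}

In the play-based semantics the third condition is redundant. In the path-based semantics, $\fF$ is critical iff it contains $\Agt$ and another non-empty coalition.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Fix $\Agt$, $\Hid$ and $\mathfrak F$.
\begin{enumerate}
\item[(a)] If $\mathfrak F$ has a critical member, satisfiability for $\mathcal L(\mathfrak F)$ is 3ExpTime-complete. Hardness holds for formulae $\alpha\wedge\A\G(p\to\neg\brak\gamma)$, where $\alpha$ is in $\ATL$ and $\gamma$ has $\LTL$ goals of depth at most two. Moreover, for each $n\ge1$ there is a satisfiable formula of this form, of size polynomial in $n$, all of whose models have at least $2^{2^{2^n}}$ states.
\item[(b)] Otherwise, satisfiability for $\mathcal L(\mathfrak F)$ is 2ExpTime-complete.
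\end{enumerate}
\end{theorem}

\begin{theorem}[Upper bounds]\label{thm:upper}
Satisfiability for $\cga^*$ is in 3ExpTime, even if $\Agt$ and $\Hid$ are listed in the input. Every satisfiable formula has a model whose numbers of states and actions are at most triple exponential in the input size. If all goals have depth at most one, both bounds are double exponential.
\end{theorem}

\begin{example}[Co-equilibria]
The co-equilibria of \cite{EG} have as support the grand coalition together with all singletons. With at least two agents this family is critical for every $\Hid$.
\end{example}

\begin{example}[Play-based versus path-based strategies]
Let $\Agt=\{1,2,3\}$ and $\fF=\{\{1,2\},\{1,3\}\}$. This is the support used in \cite[Example~1]{EG} to distinguish the two semantics. It is critical unless both $2$ and $3$ are hidden. Hence $\mathcal L(\{\fF\})$ is 3ExpTime-complete in the play-based semantics and 2ExpTime-complete in the path-based one. These complexities differ, by the time hierarchy theorem.
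\end{example}

\begin{example}[An environment]
If some agent belongs to no coalition occurring in $\mathfrak F$, then $\mathcal L(\mathfrak F)$ is 2ExpTime-complete for every $\Hid$, however the coalitions of the other agents overlap.
\end{example}

\section{The lower bound for critical families}\label{sec:lower}

In this section $\fF$ is a fixed critical family. We may assume that $\emptyset\notin\fF$.

\subsection{Row systems}

A \textbf{row system} consists of a number $n\geq1$ in unary, a finite set $T$ of tiles, subsets $T_{\s{init}}\subseteq T_{\s{first}}$ and $T_{\s{last}}$ of $T$, and binary relations $\s{Hor},\s{Ver}_0,\s{Ver}_1$ on $T$. Put $L=2^n$ and $N=2^L$.

A \textbf{row} is a word $r=r_0\dots r_{N-1}$ over $T$ with $r_0\in T_{\s{first}}$, $r_{N-1}\in T_{\s{last}}$ and $(r_j,r_{j+1})\in\s{Hor}$ for all $j<N-1$. It is \textbf{initial} if $r_0\in T_{\s{init}}$. A row $r'$ is a \textbf{$d$-successor} of $r$ if $(r_j,r'_j)\in\s{Ver}_d$ for all $j<N$. A \textbf{solution} is a set of rows that contains an initial row, as well as a $0$-successor and a $1$-successor of each of its members.

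The following consequence of (F1) is proved in the appendix.

\begin{proposition}\label{prop:rows}
Deciding whether a row system has a solution is 3ExpTime-hard.
\end{proposition}

Fix a row system. We will write its rows along paths, attaching an $L$-bit address to each tile. The formula $\brak\gamma$ will say that the agents can walk to an error in this encoding, stop there, and survive any challenge to their claim that it is an error.

\subsection{Vouchers}

We need goals that are easy to meet once any one coalition has dropped out. Fix a spanning tree of the intersection graph of $\fF$, and give each edge $\{C,C'\}$ an \textbf{owner} in $C\cap C'$. For $D\in\fF$ and $a\in\Agt$, root the tree at $D$ and put
\[
\s{Give}(a,D)=\{C\in\fF\setminus\{D\}\mid a\text{ owns the edge from $C$ to its parent}\}.
\]
We think of $a$ as handing a voucher to each of these coalitions. The size of $\s{Give}(a,D)$ is the number of edges owned by $a$, whatever $D$ is. Therefore:
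\begin{description}
\item[(G1)] every $C\in\fF\setminus\{D\}$ belongs to $\s{Give}(a,D)$ for some $a\in C$;
\item[(G2)] for any choice of $D_a\in\fF$ for $a\in\Agt$, the set $\bigcup_a\s{Give}(a,D_a)$ has at most $|\fF|-1$ elements.
\end{description}

\subsection{The formula}

We use atoms $\s{main}$, $\s{stop}$, $k_1,\dots,k_n$, and $v_C$ for $C\in\fF$. Further atoms encode the following \textbf{registers}, each of which has exactly one value at each state:
\begin{itemize}
\item a position $x\in\{0,\dots,L-1\}$, with binary digits $x_1,\dots,x_n$;
\item an address bit $b$, a carry bit $c$, a flag $z$, and a direction $d\in\{0,1\}$;
\item a tile $\tau\in T$, and two colours $\s{blk},\s{row}\in\mathbb Z_3$.
\end{itemize}
Write $\s{end}$ for $x=L-1$, and $\s{eor}$ (end of row) for $\s{end}\wedge b\wedge c$.

The formula $\alpha$ asserts $\s{main}\wedge x=0\wedge c\wedge z\wedge\tau\in T_{\s{init}}$, and asserts the following at all reachable states. Primes refer to values at a successor.
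\begin{description}
\item[(A1)] No state is both main and stop. Successors of main states are main or stop, and successors of other states are neither. At main states all $k_l$ are false, $z$ implies $\neg b$, and $\s{eor}$ implies $\tau\in T_{\s{last}}$.
\item[(A2)] Every main successor of a main state has $x'=x+1\bmod L$, and:
\begin{itemize}
\item if $\neg\s{end}$, then $c'=b\wedge c$, and $z,d,\tau,\s{blk},\s{row}$ are unchanged;
\item if $\s{end}\wedge\neg\s{eor}$, then $c'=1$, $\s{blk}'=\s{blk}+1$, $(\tau,\tau')\in\s{Hor}$, and $d,\s{row}$ are unchanged;
\item if $\s{eor}$, then $c'=1$, $\s{blk}'=\s{blk}+1$, $\s{row}'=\s{row}+1$ and $\tau'\in T_{\s{first}}$.
\end{itemize}
\item[(A3)] Every main state has a main successor. If it satisfies $\s{eor}$, it has one with $d'=0$ and one with $d'=1$.
\item[(A4)] Every main state satisfies $\coal{\{a\}}\X\s{stop}$ for all $a\in\Agt$, and has the same register values as its stop successors.
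\item[(A5)] Every stop state satisfies $\coal{\{a\}}\X\bigwedge_{C\in\s{Give}(a,D)}v_C$ for all $a\in\Agt$ and $D\in\fF$.
\end{description}
With the conditions on $x$ written digit by digit, $\alpha$ is an $\ATL$ formula of polynomial size.

In a model of $\alpha$, a path from a reachable main state either stays in main states forever, or \textbf{stops}. In the latter case it has a finite \textbf{main part}, then one stop state, then only states of neither kind. A \textbf{block} is a sequence of $L$ consecutive main states with $x=0,\dots,L-1$. It carries a single tile, and its \textbf{address} is the number whose bit of weight $2^x$ is the value of $b$ at position $x$.

Define the following $\LTL$ formulae, where $\xi$ is $\s{blk}$ or $\s{row}$, and $\oplus$ is exclusive or:
\begin{align*}
\s{next}(\xi)&:=\bigvee_{y\in\mathbb Z_3}\big(\xi=y\wedge\F(\s{stop}\wedge\xi=y+1)\wedge\neg\F(\s{main}\wedge\xi=y+2)\big),\\
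\s{inc}&:=\s{next}(\s{blk})\wedge\bigwedge_{l=1}^n\big(x_l\leftrightarrow\F(\s{stop}\wedge x_l)\big)\wedge\big((b\oplus c)\leftrightarrow\F(\s{stop}\wedge\neg b)\big),\\
\s{clash}&:=x=0\wedge\F(\s{stop}\wedge\s{end})\wedge\s{next}(\s{row})\\
&\qquad\wedge\bigvee_{i\in\{0,1\}}\ \bigvee_{(t,t')\notin\s{Ver}_i}\big(\tau=t\wedge\F(\s{stop}\wedge\tau=t'\wedge d=i)\big),\\
\s{hit}&:=\s{main}\wedge b\wedge\bigwedge_{l=1}^n(x_l\leftrightarrow\F k_l),\\
\s{first}&:=(\neg\s{end})\U\s{hit},\\
\s{last}&:=\F\Big(\s{hit}\wedge\bigvee_{y\in\mathbb Z_3}\big((\s{blk}=y)\U\s{stop}\big)\Big),\\
\s{err}&:=\s{inc}\vee\big(\s{clash}\wedge(\s{first}\leftrightarrow\s{last})\big).
\end{align*}
On a path from a reachable main state in a model of $\alpha$, they have the following meanings.
\begin{itemize}
\item $\s{next}(\xi)$ says that the path stops and that $\xi$ changes exactly once in its main part.
\item $\s{inc}$ says that the main part ends at the same position of the next block, and that the bit there differs from the initial value of $b\oplus c$.
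\item $\s{clash}$ says that the main part consists of whole blocks, that $\s{row}$ changes exactly once in it, and that its first and last tiles violate $\s{Ver}_d$ for the final value of $d$.
\item Suppose that $\s{clash}$ holds. Let the \textbf{challenge} of the path be the number $k<L$ whose $l$-th digit is $1$ iff $k_l$ occurs on the path. No $k_l$ holds at a main state, so $\s{hit}$ holds exactly at the main positions with $b=1$ and $x=k$. Thus $\s{first}\leftrightarrow\s{last}$ says that the addresses of the first and last blocks agree in bit $k$.
\end{itemize}

Finally, let $\gamma$ have support $\fF$, and put
\[
\gamma(C):=\begin{cases}\F v_C\vee\s{err}&\text{if }C\neq\Agt,\\ \F v_C&\text{if }C=\Agt,\end{cases}
\qquad\qquad
\Phi:=\alpha\wedge\A\G(\s{main}\to\neg\brak\gamma).
\]
The goals have depth at most two, and $\Phi$ is computable in polynomial time.

\subsection{From models to solutions}

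The next lemma is where conditions 2 and 3 of Definition~\ref{def:critical} are used.

\begin{lemma}\label{lem:exploit}
Let $\M,s_0\Vdash\alpha$. Let $u_0\dots u_\ell$ be a finite path, reachable from $s_0$, from a main state to a stop state. If all infinite paths extending it satisfy $\s{err}$, then $\M,u_0\Vdash\brak\gamma$.
\end{lemma}

\begin{proof}
Fix a history $h^*$ with states $u_0,\dots,u_\ell$. Choose $C_0\in\fF$ with $C_0\ne\Agt$, and $C_1\in\fF$ with $\Hid\subseteq C_1$.

Call a history $h$ from $u_0$ \emph{off the plan} if neither of the views of $h$ and $h^*$ is a prefix of the other. For such $h$, consider the first step at which the views differ. If some observed agent acts differently at that step, let $D(h)$ be a fixed member of $\fF$ containing the first such agent. Otherwise only the resulting state differs, and we put $D(h)=C_1$. In both cases $D(h)$ depends only on the view of $h$, and contains an agent whose action at that step differs from its action in $h^*$.

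Define $\Sigma$ on a history $h$ from $u_0$ as follows.
\begin{itemize}
\item If the view of $h$ is a proper prefix of that of $h^*$, play the next profile of $h^*$.
\item If the two views are equal, each $a$ plays an action provided by (A5) for $\s{Give}(a,C_0)$.
\item If $h$ is off the plan and ends in a main state, each agent forces $\s{stop}$ by (A4).
\item If $h$ is off the plan and ends in a stop state, each $a$ plays an action provided by (A5) for $\s{Give}(a,D(h))$.
\end{itemize}
In all other cases play a default profile of the current state. These choices depend only on views.

Let $C\in\fF$, and consider a play from $u_0$ consistent with $\Sigma|_C$. Suppose first that its view extends that of $h^*$. Then it satisfies $\s{err}$, which suffices if $C\neq\Agt$. If $C=\Agt$, then $C\neq C_0$, and by (G1) the state after $u_\ell$ satisfies $v_C$.

Otherwise the play leaves the plan at a step from one of the main states $u_0,\dots,u_{\ell-1}$, and all its later prefixes $h$ have the same $D(h)=D$. At that step $\Sigma$ prescribed the profile of $h^*$. So some member of $D$ did not follow $\Sigma$, and hence $C\neq D$. As $C$ is non-empty, the play reaches a stop state at that step or the next. By (G1), a member of $C$ then forces $v_C$.
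\end{proof}

\begin{lemma}\label{lem:sound}
Let $\M,s_0\Vdash\Phi$. The tiles of the blocks on any infinite path of main states from $s_0$ form a sequence of rows. The first row is initial, and each later row is a $d$-successor of the preceding one, where $d$ is the direction carried by the later row. Consequently, the row system has a solution.
\end{lemma}

\begin{proof}
By (A2) the path splits into blocks, and the flag $z$ makes the first address $0$. Within a block with address $j$, the carry at position $x$ is $1$ iff all lower bits of $j$ are $1$. Hence $b\oplus c$ is bit $x$ of $j+1\bmod N$, and $\s{eor}$ holds at the end of the block iff $j=N-1$.

Suppose that the address of the next block differs from $j+1\bmod N$ in bit $x$. Take the segment from position $x$ of the former block to position $x$ of the latter, and append a stop state by (A4). All extensions of this finite path satisfy $\s{inc}$. By Lemma~\ref{lem:exploit} its first state satisfies $\brak\gamma$, contradicting $\Phi$. So the addresses cycle through $0,\dots,N-1$. By (A1) and (A2), each cycle spells a row on which $d$ and $\s{row}$ are constant. The first row is initial.

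Now suppose that consecutive rows violate $\s{Ver}_d$ at address $j$. Take the segment from the start of block $j$ in the earlier row to the end of block $j$ in the later one, and append a stop state. Every extension satisfies $\s{clash}$. It also satisfies $\s{first}\leftrightarrow\s{last}$, whatever its challenge is, because the two addresses are equal. Lemma~\ref{lem:exploit} again contradicts $\Phi$.

By (A3), the rows occurring on all such paths form a solution.
\end{proof}

\subsection{From solutions to models}

\begin{lemma}\label{lem:complete}
If the row system has a solution, then $\Phi$ is satisfiable.
\end{lemma}

\begin{proof}
Let $R$ be a solution, and fix a $d$-successor $r^d\in R$ for each $r\in R$ and $d\in\{0,1\}$. The main states of our model are the tuples $(r,j,x,d,\s{blk},\s{row})$ with $r\in R$ and $j<N$. At such a state $\tau=r_j$, the bit $b$ is bit $x$ of $j$, the carry $c$ is $1$ iff all lower bits of $j$ are $1$, and $z$ holds iff $j=0$. Each main state has a stop copy with the same register values.

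At a main state each agent plays $\s{halt}$, $0$ or $1$. If anyone plays $\s{halt}$, the outcome is the stop copy. Otherwise it is the next position in the encoding of $r$. After the last position of $r$ comes the first position of $r^{d'}$, with direction $d'$, where $d'$ is the action of the first agent. The colours change as in (A2).

At a stop state each agent $a$ plays a pair $(D_a,\kappa_a)\in\fF\times\{0,1\}^n$. The outcome is a sink, which is neither main nor stop and has a single action profile, leading back to itself. At this sink $v_C$ holds iff $C\in\bigcup_a\s{Give}(a,D_a)$, and $k_l$ holds iff the $l$-th bit of $\bigoplus_a\kappa_a$ is $1$. The atoms $v_C$ and $k_l$ are false outside the sinks. By construction, $\alpha$ holds at the first position of an initial row.

Suppose that $\Sigma$ witnesses $\gamma$ at some main state, and let $\pi$ be the play from that state on which all agents follow $\Sigma$. It satisfies every goal, so it stops. By (G2), some $C\in\fF$ has $v_C$ false throughout $\pi$. Since $\pi$ satisfies $\gamma(C)$, we have $C\neq\Agt$. Choose $a\notin C$.

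For each $k<L$, changing only $\kappa_a$ at the stop state gives a play $\pi_k$ with challenge $k$. It is consistent with $\Sigma|_C$, and has the same main part and the same vouchers as $\pi$. So every $\pi_k$ satisfies $\s{err}$. None satisfies $\s{inc}$, since addresses are incremented correctly in our model. Hence all of them satisfy $\s{clash}$ and $\s{first}\leftrightarrow\s{last}$.

It follows that the first and last blocks of $\pi$ have the same address $j$, that they lie in consecutive rows $r$ and $r^d$, and that $(r_j,r^d_j)\notin\s{Ver}_d$. This contradicts the choice of $r^d$. So $\brak\gamma$ fails at all main states.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:dichotomy}(a)]
Hardness follows from Proposition~\ref{prop:rows} and Lemmas~\ref{lem:sound} and~\ref{lem:complete}.

For the bound on states we use a binary counter. Its tiles are the triples of bits $(e,f,g)$ in which $g=1$ implies $e=0$. First tiles have $f=1$, initial tiles have $f=g=1$, and $T_{\s{last}}=T$. The relation $\s{Hor}$ requires $f'=e\wedge f$ and $g'=g$. Both vertical relations require $e'=e\oplus f$. The $e$-bits of a row represent a number below $2^N$. The initial row represents $0$, and passing to a successor adds $1$ modulo $2^N$. The set of all rows is a solution, so the corresponding $\Phi$ is satisfiable.

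In any model of $\Phi$, take an infinite path of main states from the initial state. Let $w_i$ be the last state of its $i$-th row, counting from $0$. If $w_i=w_j$ with $i<j<2^N$, splicing gives a path on which the number $i$ is followed by $j+1\bmod 2^N$. This contradicts Lemma~\ref{lem:sound}. So the model has at least $2^N=2^{2^{2^n}}$ states.
\end{proof}

\begin{corollary}
For two agents and any $\Hid$, satisfiability is 3ExpTime-hard for $\ATL$ extended with the operator ``the game with win/lose $\LTL$ objectives $\theta_1,\theta_2$ has a pure Nash equilibrium in which agent $1$ wins''. One occurrence of the operator suffices.
\end{corollary}

\begin{proof}
Use $\fF=\{\{1\},\{1,2\}\}$, and put $\theta_1=\gamma(\{1,2\})\wedge\gamma(\{1\})$ and $\theta_2=\neg\gamma(\{1\})$. If agent $1$ wins under $\Sigma$, then agent $2$ loses. In that case $\Sigma$ is an equilibrium iff all plays consistent with $\Sigma|_{\{1\}}$ satisfy $\gamma(\{1\})$. So the operator expresses $\brak\gamma$.
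\end{proof}

\section{Voting structures and certificates}\label{sec:cert}

\subsection{Definitions}

Fix a state formula $\varphi$. An entry $\emptyset\gass\theta$ puts no condition on the strategy profile, so it can be removed from its goal assignment and replaced by a separate conjunct $\neg\E\neg\theta$. We therefore assume that all coalitions in $\varphi$ are non-empty.

Let $\brak{\gamma_1},\dots,\brak{\gamma_m}$ be the goal assignment subformulae of $\varphi$, with supports $\fF_1,\dots,\fF_m$. Take fresh atoms $p_1,\dots,p_m$. Replacing the outermost occurrences of the $\brak{\gamma_j}$ by the $p_j$ turns $\varphi$ into a propositional formula $\varphi^\circ$, and turns each goal $\gamma_i(C)$ into an $\LTL$ formula $\theta_{i,C}$.

A \textbf{ballot} is a partial map $\rho$ from $\Agt$ to $\{1,\dots,m,\s{keep}\}$. Informally, an agent voting $i$ starts to follow a witness for $\gamma_i$, an agent voting $\s{keep}$ continues with its present strategy, and the remaining agents abstain. We write $C\mapsto y$ for the ballot with domain $C$ and constant value $y$. For each ballot $\rho$ we take a fresh atom $e_\rho$.

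\begin{definition}
A \textbf{voting structure} is a Kripke structure in which:
\begin{description}
\item[(V1)] every state has, for every ballot $\rho$, a successor satisfying $e_\rho$;
\item[(V2)] every state satisfying $e_\rho$ satisfies $e_{\rho|_S}$ for all $S\subseteq\Agt$.
\end{description}
\end{definition}

For a non-empty family $\fG$ of non-empty coalitions and $C\in\fG$, put
\[
C^\fG:=C\cup\Big(\Obs\cap\bigcup\fG\Big).
\]
Call $\fG$ \textbf{loose} if $C^\fG\neq\Agt$ for all $C\in\fG$. Non-empty subfamilies of a loose family are loose. As the proofs below show, the loose families are those whose goals can all remain in force after a visible deviation. For loose $\fG$, put
\[
\s{dev}(\rho,\fG):=\bigwedge_{C\in\fG}e_{\rho|_{C^\fG}} .
\]

\begin{definition}
For a state $u$ of a voting structure, the game $\s{Game}_i(u)$ is played by Proponent (she) and Opponent (he), starting from the position $(u,\fF_i)$. At a position $(w,\fG)$, Proponent announces a ballot $\rho$. Opponent then has two options.
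\begin{itemize}
\item He may \textbf{accept}. Proponent then chooses a successor $t$ of $w$ satisfying $e_\rho$, and the next position is $(t,\fG)$.
\item He may \textbf{object}, by choosing a loose $\fG'\subseteq\fG$ and a successor $t$ of $w$ satisfying $\s{dev}(\rho,\fG')$. The next position is $(t,\fG')$.
\end{itemize}
Proponent wins an infinite run if its sequence of states satisfies $\theta_{i,C}$ for every $C$ that belongs to all of its families.
\end{definition}

\begin{definition}
A \textbf{certificate} for $\varphi$ is a voting structure with a state satisfying $\varphi^\circ$, in which the following hold for all states $u$ and all $i\le m$.
\begin{description}
\item[(Pos)] If $u$ satisfies $p_i$, then for each $C\in\fF_i$ it satisfies the $\CTL^*$ formula
\[
\A\big((\X e_{C\mapsto i}\wedge\X\X\G e_{C\mapsto\s{keep}})\to\theta_{i,C}\big).
\]
\item[(Neg)] If $u$ does not satisfy $p_i$, then Proponent has no winning strategy in $\s{Game}_i(u)$.
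\end{description}
\end{definition}

\subsection{From certificates to models}

\begin{proposition}\label{prop:cert-model}
If $\varphi$ has a certificate $\K$, then it has a model with the same states. If $\K$ has $\ell$ states, the model has $(m+2)\cdot\ell\cdot|\Agt|$ actions.
\end{proposition}

\begin{proof}
The model $\M$ has the states and labelling of $\K$. Number the agents from $0$ to $|\Agt|-1$. An action consists of a vote or an abstention, a requested state, and a bet in $\mathbb Z_{|\Agt|}$. A profile at $w$ determines a ballot $\rho$ and a winner, namely the agent whose number is the sum of the bets. Its outcome is the winner's request, if that is a successor of $w$ in $\K$ satisfying $e_\rho$. Otherwise it is a fixed such successor, provided by (V1). Every path of $\M$ is a path of $\K$.

\medskip\noindent\textbf{Claim.} \emph{Let $\zeta$ be a profile at $w$ with ballot $\rho$. Let $\fG$ be loose, and let $t$ be a successor of $w$ in $\K$ satisfying $\s{dev}(\rho,\fG)$. Then there are profiles $\zeta^C$, for $C\in\fG$, which all have outcome $t$, agree with each other on $\Obs$, and satisfy $\zeta^C|_C=\zeta|_C$.}

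\medskip
To prove this, choose agents $a_C\notin C^\fG$. If some observed agent lies outside $\bigcup\fG$, use that same agent for all $C$. Otherwise $\Obs\subseteq C^\fG$, so every $a_C$ is hidden. Obtain $\zeta^C$ from $\zeta$ by letting all agents outside $C^\fG$ abstain, and letting $a_C$ in addition request $t$ and change its bet so as to win. Nothing else is changed. The ballot of $\zeta^C$ is $\rho|_{C^\fG}$, so its outcome is $t$. The set $\Obs\cap C^\fG$ does not depend on $C$. Together with the choice of the $a_C$, this shows that the profiles agree on $\Obs$, which proves the claim.

We now show, by induction on subformulae, that $\brak{\gamma_i}$ holds in $\M$ exactly at the states satisfying $p_i$. By the induction hypothesis, $\gamma_i(C)$ and $\theta_{i,C}$ are equivalent on the paths of $\M$.

Suppose that $u$ satisfies $p_i$. Let every agent vote $i$ at the first step and $\s{keep}$ afterwards, with fixed requests and bets. By (V2), a play on which $C\in\fF_i$ follows these strategies satisfies the premise in (Pos). It therefore satisfies $\theta_{i,C}$, and we have a witness for $\gamma_i$.

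Conversely, let $\Sigma$ witness $\gamma_i$ at $u$. We give a winning strategy for Proponent in $\s{Game}_i(u)$. For each $C$ in the current family she maintains a history $h_C$ from $u$ that is consistent with $\Sigma|_C$. These histories have a common view, whose states are those of the run so far. Hence $\Sigma$ prescribes the same profile $\zeta$ at all of them. She announces the ballot of $\zeta$.

If Opponent accepts, she chooses the outcome of $\zeta$ and extends each $h_C$ by $\zeta$ and its outcome. If he objects with $\fG'$ and $t$, she extends each $h_C$, for $C\in\fG'$, by $\zeta^Ct$ as given by the claim. Both cases preserve the invariant. If $C$ stays in the family forever, the histories $h_C$ converge to a play consistent with $\Sigma|_C$, so the states of the run satisfy $\theta_{i,C}$. Thus Proponent wins, and $u$ satisfies $p_i$ by (Neg).

It follows that $\varphi$ holds wherever $\varphi^\circ$ does.
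\end{proof}

\subsection{From models to certificates}

\begin{proposition}\label{prop:model-cert}
If $\varphi$ is satisfiable, then it has a certificate.
\end{proposition}

\begin{proof}
Let $\M$ be a model of $\varphi$. A strategy \emph{from $s$} is one defined on the histories starting at $s$. If $\sigma$ is such a strategy and $s'=\out(s,\zeta)$, its \emph{residual} $\sigma/\zeta$ is the strategy from $s'$ given by $h\mapsto\sigma(s\zeta h)$. It depends on $\zeta$ only through $\zeta|_\Obs$ and $s'$. For each $i$ and $s$, fix a strategy profile $\Sigma^{i,s}$ from $s$, which witnesses $\gamma_i$ if $\M,s\Vdash\brak{\gamma_i}$.

A \emph{configuration} is a pair $(s,\Sigma)$ with $\Sigma$ a strategy profile from $s$. At this configuration a ballot $\rho$ selects a strategy $\sigma_a$ for each $a$ in its domain, namely $\Sigma_a$ if $\rho(a)=\s{keep}$, and $\Sigma^{i,s}_a$ if $\rho(a)=i$. We write
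\[
(s,\Sigma)\xrightarrow{\rho,\ \zeta}(s',\Sigma')
\]
if $s'=\out(s,\zeta)$, and $\zeta_a=\sigma_a(s)$ and $\Sigma'_a=\sigma_a/\zeta$ for all $a$ in the domain of $\rho$. This relation is preserved when $\rho$ is restricted to a smaller domain.

The states of $\K$ are the triples $(s,\Sigma,B)$, where $(s,\Sigma)$ is a configuration and $B$ is a set of ballots closed under restriction. Such a triple satisfies the atoms of $\varphi$ true at $s$, the atoms $p_i$ with $\M,s\Vdash\brak{\gamma_i}$, and the atoms $e_\rho$ with $\rho\in B$. Its successors are the triples $(s',\Sigma',B')$ for which
\[
B'=\big\{\rho\mid(s,\Sigma)\xrightarrow{\rho,\ \zeta}(s',\Sigma')\text{ for some }\zeta\big\}\neq\emptyset .
\]
This is a voting structure, and some state of it satisfies $\varphi^\circ$. A path of $\K$ satisfies $\theta_{i,C}$ iff its projection to $\M$ satisfies $\gamma_i(C)$.

\paragraph{Condition (Pos).}
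Consider a path of $\K$ that starts at a $p_i$-state over $s$ and satisfies the premise in (Pos). At each step choose a profile $\zeta$ for the relevant ballot, that is, for $C\mapsto i$ at first and for $C\mapsto\s{keep}$ afterwards. By induction, from the first step on, the strategies stored for the members of $C$ are the successive residuals of their strategies in $\Sigma^{i,s}$. So the resulting play of $\M$ is consistent with $\Sigma^{i,s}|_C$, and it satisfies $\gamma_i(C)$.

\paragraph{Condition (Neg).}
Suppose that Proponent has a winning strategy in $\s{Game}_i(u)$, where $u$ lies over $s$. We construct a witness $\Omega$ for $\gamma_i$ at $s$, which shows that $u$ satisfies $p_i$.

By recursion on length, we attach to certain views $\nu$ of histories from $s$ a profile $\Omega(\nu)$ and a finite run of the game. This run follows her strategy and projects to the states of $\nu$. We maintain the following invariant:
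\begin{quote}
If $C\in\fF_i$ and a history from $s$ is consistent with $\Omega|_C$, then its view has a run attached, and $C$ belongs to the last family of that run.
\end{quote}
The view $s$ receives the initial position. On views without a run, $\Omega$ plays a default profile.

Let the run attached to $\nu$ end in $(w,\fG)$, where $w$ has configuration $(s_1,\Sigma)$. Let $\rho$ be Proponent's next ballot, and let $t$ be the successor she would choose on acceptance. Since $t$ satisfies $e_\rho$, there is a profile $\zeta$ such that $\xrightarrow{\rho,\ \zeta}$ leads from $(s_1,\Sigma)$ to the configuration of $t$. Put $\Omega(\nu)=\zeta$.

Now let the view $\nu'$ extend $\nu$ by a joint action $o$ of $\Obs$ and a state $s_2$. If $o=\zeta|_\Obs$ and $s_2=\out(s_1,\zeta)$, extend the run by acceptance. Otherwise let $\fG'$ consist of those $C\in\fG$ for which there is a profile $\zeta^C$ with
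\[
\zeta^C|_C=\zeta|_C,\qquad\zeta^C|_\Obs=o,\qquad\out(s_1,\zeta^C)=s_2 .
\]
If $\fG'$ is empty, attach no run to $\nu'$ or to its extensions.

Suppose that $\fG'$ is non-empty. Then $o$ agrees with $\zeta$ on $\Obs\cap\bigcup\fG'$, so each $\zeta^C$ agrees with $\zeta$ on $C^{\fG'}$. Also $\zeta^C\neq\zeta$, since the two profiles give different views. Hence $\fG'$ is loose.

The residuals under $\zeta^C$ of the strategies selected by $\rho$ depend only on $o$ and $s_2$, so they are the same for all $C\in\fG'$. Complete them arbitrarily to a strategy profile $\Sigma'$ from $s_2$. Then
\[
(s_1,\Sigma)\xrightarrow{\rho|_{C^{\fG'}},\ \zeta^C}(s_2,\Sigma')\qquad\text{for all }C\in\fG'.
\]
So $w$ has a successor with configuration $(s_2,\Sigma')$, and it satisfies $\s{dev}(\rho,\fG')$. Extend the run by the objection with $\fG'$ and this successor. The invariant is preserved, by the definition of $\fG'$.

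A play consistent with $\Omega|_C$ thus determines an infinite run that follows Proponent's strategy and keeps $C$ forever. She wins that run, so the play satisfies $\gamma_i(C)$.
\end{proof}

\section{Finite model property and upper bounds}\label{sec:upper}

\subsection{The full logic}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We build an alternating parity automaton that accepts a pointed Kripke structure iff its initial state satisfies $\varphi^\circ$ and its reachable part is a certificate.

Take fresh atoms $\s{live}_C$. Let $\mathcal D_i$ be a deterministic parity automaton for
\[
\bigwedge_{C\in\fF_i}(\G\s{live}_C\to\theta_{i,C}).
\]
Define an alternating automaton $\mathcal A_i$ whose states are the pairs $(q,\fG)$, with $q$ a state of $\mathcal D_i$ and $\emptyset\ne\fG\subseteq\fF_i$. It starts with the initial state of $\mathcal D_i$ and the family $\fF_i$. The state $(q,\fG)$ has the priority of $q$ and the transition condition
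\[
\bigvee_\lambda\bigg(\lambda\wedge\bigvee_\rho\Big(\Diamond\big(e_\rho\wedge(q_\lambda,\fG)\big)\wedge\bigwedge_{\fG'\subseteq\fG\text{ loose}}\Box\big(\neg\s{dev}(\rho,\fG')\vee(q_\lambda,\fG')\big)\Big)\bigg).
\]
Here $\lambda$ ranges over the valuations of the atoms in the $\theta_{i,C}$, written as conjunctions of literals. The state $q_\lambda$ is reached from $q$ on reading $\lambda$ with $\s{live}_C$ true exactly for $C\in\fG$.

On a voting structure, the acceptance game of $\mathcal A_i$ at $u$ is $\s{Game}_i(u)$, with $\mathcal D_i$ evaluating the winning condition. So (Neg) is checked by starting the complement of $\mathcal A_i$ at every reachable state where $p_i$ fails. Condition (Pos) is checked by running a deterministic automaton for $\theta_{i,C}$ into all successors satisfying $e_{C\mapsto i}$ at the first step, and into all successors satisfying $e_{C\mapsto\s{keep}}$ at later steps. Conditions (V1), (V2) and $\varphi^\circ$ are local.

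There are at most exponentially many ballots, valuations and subfamilies of the $\fF_i$. By (F2), the whole automaton has double exponential size. The triple exponential bounds follow from (F3) and Propositions~\ref{prop:cert-model} and~\ref{prop:model-cert}.

Now suppose that all goals have depth at most one. Then each formula for which we needed a word automaton is a Boolean combination of atoms and of formulae $\X\beta$ and $\beta\U\beta'$, with $\beta,\beta'$ propositional. A deterministic automaton can record whether zero, one or more letters have been read, and whether each of these constituents is known to be true, known to be false, or undecided. The record eventually stabilises, and an until formula that remains undecided is false. Give a record even priority iff the formula is true when undecided constituents are read as false. This automaton has single exponential size, so both bounds drop by one exponential.
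\end{proof}

This also completes the proof of Theorem~\ref{thm:dichotomy}(a).

\subsection{Fragments without critical families}

\begin{lemma}\label{lem:split}
If $\mathfrak F$ has no critical member, every formula of $\mathcal L(\mathfrak F)$ can be converted in polynomial time into an equivalent formula in which each support is loose or equals $\{\Agt\}$.
\end{lemma}

\begin{proof}
A family containing a critical family is critical, because every non-empty coalition meets a member of the smaller family. So no subfamily of a support in the formula is critical.

Remove the empty coalition as before, and split each support into the connected components of its intersection graph. Different components involve disjoint sets of agents, so their witnesses can be combined. Hence $\brak\gamma$ is equivalent to the conjunction of its restrictions to the components.

Suppose that a component $\fG$ is not loose. Then $C^\fG=\Agt$ for some $C\in\fG$, which gives $\Hid\subseteq C$ and $\bigcup\fG=\Agt$. As $\fG$ is connected but not critical, it has only one member. So $\fG=\{\Agt\}$.
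\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(b)]
The fragment contains $\CTL^*$. Every game model has an underlying Kripke structure, and every serial Kripke structure arises from a game model in which one agent chooses the successor. So hardness follows from (F4).

For the upper bound, let $\varphi$ be as in the conclusion of Lemma~\ref{lem:split}. We construct a $\CTL^*$ formula $\Psi$ of polynomial size that is satisfiable iff $\varphi$ has a certificate. Since $\Agt$ is fixed, there are polynomially many ballots and a constant number of families. So (V1), (V2) and (Pos) are $\CTL^*$ conditions of polynomial size. It remains to deal with (Neg).

\paragraph{Case $\fF_i=\{\Agt\}$.}
Opponent can never object. By (V2), Proponent can choose exactly those successors that satisfy $e_\emptyset$, where $\emptyset$ is the empty ballot. So (Neg) is expressed by
\begin{equation}\tag{N0}
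\neg p_i\to\A(\X\G e_\emptyset\to\neg\theta_{i,\Agt}).
\end{equation}

\paragraph{Case $\fF_i$ loose.}
Consider the \emph{reduced game}, in which Opponent must object in every round. If he has a winning strategy there, Proponent has none in $\s{Game}_i(u)$. If Proponent has a winning strategy in the reduced game, she also has one in $\s{Game}_i(u)$. Indeed, on acceptance at $(w,\fG)$ she chooses any successor $t$ satisfying $e_\rho$, and continues as if Opponent had objected with $\fG$ and $t$. That objection is legal, because $\fG$ is loose and $e_\rho$ implies $\s{dev}(\rho,\fG)$ by (V2). By (F5), then, (Neg) says that Opponent has a winning strategy in the reduced game wherever $p_i$ fails.

We record his strategies with fresh atoms $\s{new}_i$, $\s{cont}$ and $\s{live}_C$. Let $[\fG]$ say that $\s{live}_C$ holds exactly for $C\in\fG$. For an atom $\mu$ and a loose family $\fG$, put
\[
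\s{reply}(\mu,\fG):=\bigwedge_\rho\E\X\Big(\mu\wedge\bigvee_{\emptyset\neq\fG'\subseteq\fG}\big([\fG']\wedge\s{dev}(\rho,\fG')\big)\Big).
\]
For all $i$ with $\fF_i$ loose, and all loose $\fG$, we require:
\begin{align}
\neg p_i&\to\s{reply}(\s{new}_i,\fF_i),\tag{N1}\\
[\fG]&\to\s{reply}(\s{cont},\fG),\tag{N2}\\
\neg p_i&\to\A\Big((\X\s{new}_i\wedge\X\X\G\s{cont})\to\bigvee_{C\in\fF_i}(\X\G\s{live}_C\wedge\neg\theta_{i,C})\Big).\tag{N3}
\end{align}
Let $\Psi$ assert $\varphi^\circ$, and assert (V1), (V2), (Pos) and (N0)--(N3) under $\A\mathsf G$.

The reachable part of any model of $\Psi$ is a certificate. In the reduced game from a state where $p_i$ fails, Opponent makes his first reply by (N1) and all later replies by (N2). He wins by (N3).

Conversely, let $\K$ be a certificate. Fix a winning strategy of Opponent for each reduced game that (Neg) requires him to win. We unravel $\K$ into a tree, starting at a state satisfying $\varphi^\circ$. Each node lies over a state of $\K$ and carries at most one \emph{thread}. A thread is a finite run of a reduced game that follows the fixed strategy and ends at that state. The root has no thread. A node over $u$ has the following children, all distinct:
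\begin{enumerate}
\item for each successor of $u$, a child over it with no thread;
\item for each ballot $\rho$ and each $i$ such that $\fF_i$ is loose and $p_i$ fails at $u$, a child marked $\s{new}_i$, whose thread is the first round of the $i$-th reduced game from $u$ with announcement $\rho$;
\item if the node has a thread, then for each $\rho$ a child marked $\s{cont}$, whose thread prolongs it by one round with announcement $\rho$.
\end{enumerate}
Nodes inherit their labels from $\K$. A node whose thread ends with the family $\fG$ also satisfies $\s{live}_C$ for $C\in\fG$. The fresh atoms are otherwise false.

The children of the first kind give (V1). Paths of the tree project to paths of $\K$, so (V2), (Pos) and (N0) are inherited. The children of the second and third kinds give (N1) and (N2). Finally, along a path satisfying $\X\s{new}_i\wedge\X\X\G\s{cont}$, the threads from the second node on are prefixes of one run of the $i$-th reduced game. This run starts at the state under the first node and is won by Opponent, which gives (N3).

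So the tree satisfies $\Psi$. The upper bound now follows from (F4) and Propositions~\ref{prop:cert-model} and~\ref{prop:model-cert}.
\end{proof}

\section{Concluding remarks}

The finite model property and the 3ExpTime bound of \cite{EG} survive the passage to $\LTL$ goals, to path-based strategies and to a variable number of agents. From temporal depth two on, both the running time and the size of models must be triple exponential. The extra exponential over $\ATL^*$ occurs exactly when there is a connected permitted family of several coalitions in which every visible deviation can be blamed on one of them.

The lower bound leaves aside goals of depth one, and so does not determine the complexity of $\cga$ or $\cga^+$ themselves. Our reduction also uses $\mathsf U$ to isolate the first and last blocks of a path. It would be interesting to know whether the dichotomy persists for goals built from $\mathsf F$ and $\mathsf G$ alone.

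\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:rows}}

\begin{proof}
By (F1), a language in 3ExpTime is accepted by an alternating one-tape Turing machine that uses at most $N=2^{2^n}$ cells on input $w$, where $n$ is polynomial in $|w|$. We may assume that all computations halt, and that every non-halting configuration has two successors. Write configurations as words of length $N$.

Call a triple $(c,c_0,c_1)$ of configurations \emph{legal} if one of the following holds:
\begin{itemize}
\item $c$ is universal, and $c_0,c_1$ are its two successors;
\item $c$ is existential, and $c_0=c_1$ is one of its successors;
\item $c$ is an accepting halting configuration, and $c_0=c_1=c$.
\end{itemize}
Read a triple as one word with three tracks. Legality is recognised by a nondeterministic finite automaton that depends only on the machine. A second automaton, of size polynomial in $|w|$, recognises the legal triples whose first track is the initial configuration on $w$. Neither automaton has to check the length of the word.

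Let $T$ be the set of transitions of the disjoint union of these automata. Let $T_{\s{first}}$ consist of the transitions leaving an initial state, $T_{\s{init}}$ of those leaving an initial state of the second automaton, and $T_{\s{last}}$ of those entering a final state. Put $(t,t')\in\s{Hor}$ iff $t'$ starts where $t$ ends. Put $(t,t')\in\s{Ver}_d$ iff the letter on the $c$-track of $t'$ equals the letter on the $c_d$-track of $t$.

Rows are then accepting runs on legal triples of length $N$. The first track of an initial row is the initial configuration. A row is a $d$-successor of a row for $(c,c_0,c_1)$ iff its first track is $c_d$.

Call a reachable configuration \emph{good} if the machine accepts from it. If $w$ is accepted, the rows whose three tracks are good form a solution. Conversely, given a solution, every reachable configuration that is the first track of one of its rows is good, by induction on the length of the longest computation from that configuration. In particular, the initial configuration is good.
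\end{proof}

\end{document}
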